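\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{mathpazo}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textsc{A short proof of smooth function approximation by deep neural networks with general activation functions}}
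\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ohn and Kim bounds the depth, width, sparsity and weights of a deep neural network that approximates a H\"older smooth function, when the activation function is piecewise linear or locally quadratic. In this paper, we give a short, self-contained proof with the same four bounds. We approximate the target function by a sum of cosines and compute each cosine by a network of width at most eight, which repeats one elementary step: a fold for piecewise linear activation functions and a complex squaring for locally quadratic ones. The proof needs no partition of unity, no networks for monomials and no earlier result on neural networks.
\end{abstract}

\section{Introduction}

A basic question about deep neural networks is how large they must be to approximate a function of given smoothness. For the ReLU activation function, Yarotsky \cite{yarotsky} and Schmidt-Hieber \cite{schmidt} showed that depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-d/\alpha}\log(1/\epsilon))$ nonzero parameters suffice to approximate an $\alpha$-smooth function of $d$ variables within $\epsilon$. Ohn and Kim \cite{ohn} extended this result to all piecewise linear and all locally quadratic activation functions. Their theorem also bounds the weights by a power of $1/\epsilon$, which makes it applicable to regression and classification.

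The proof in \cite{ohn} glues local Taylor polynomials together by a partition of unity. The network must therefore both multiply and localize, and each of the two classes of activation functions does only one of these easily. The piecewise linear case is reduced to Theorem 5 of \cite{schmidt}, which contains the whole ReLU construction. The locally quadratic case builds networks for the square, the product, the monomials, the square root, the absolute value and the local basis functions in turn.

Later work has gone further in several directions. G\"uhring and Raslan \cite{guhring} construct approximate partitions of unity for many activation functions. Zhang et al.\ \cite{zhang} transfer ReLU networks to activation functions that have a kink or suitable limits at infinity, and Yarotsky and Zhevnerchuk \cite{phase} need only one point of nonzero curvature. These last two results do not bound the weights. Kratsios et al.\ \cite{kratsios} derive approximation rates from a general theorem on compiling circuits into networks. For ReLU, Nagler \cite{nagler} obtains sharp rates and simplifies the standard components of the local Taylor construction.

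In this paper, we prove the theorem of \cite{ohn} without localizing. A smooth function is close to a trigonometric polynomial with $O(\epsilon^{-d/\alpha})$ terms, and each term is a constant times the cosine of an affine function. It is then enough to approximate one univariate function, the cosine, with bounded width and logarithmic depth. Each class of activation functions can do this with the one operation that it performs easily.

Passing through trigonometric polynomials is an old idea for shallow networks; see Mhaskar and Micchelli \cite{mhaskar}. The obstacle to using it here is that the standard ReLU network for the cosine \cite[Theorem III.9]{elbrachter} has depth of order $\log^2(1/\epsilon)$, one logarithm too many. We use a recursion of folds and rotations instead, in the spirit of Volder's CORDIC algorithm \cite{volder} and of the polyhedral approximation of the disc by Ben-Tal and Nemirovski \cite{bental}. The closest earlier network is that of Huybrechs \cite{huybrechs}, who computes the sine and cosine by folding the argument repeatedly and then undoing the folds in reverse order. Our recursion runs forward only and carries three real numbers, so its width is bounded. For locally quadratic activation functions, we use the classical scaling and squaring method for the exponential \cite{moler}. Related doubling formulas are used to emulate Chebyshev polynomials in \cite{tang,opschoor}.

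Sections \ref{sec:dnn} and \ref{sec:act} define the networks and the activation functions. Section \ref{sec:approx} states the theorem, outlines the argument and compares it with the original one. Section \ref{sec:con} concludes, and Appendix \ref{sec:proof} contains the complete proof.

\subsection*{Notation}

We write $\bN=\{1,2,\dots\}$, $\bN_0=\bN\cup\{0\}$ and $\ii$ for the imaginary unit. For a real vector, $|\bx|$ is the $\ell_1$ norm, and for a complex number, $|z|$ is the modulus. The constants in $O(\cdot)$ depend at most on the dimension $d$, the smoothness $\alpha$, the radius $R$ and the activation function $\sigma$.

\section{Deep Neural Networks}
\label{sec:dnn}

We work in the setting of \cite{ohn}. A network with activation function $\sigma:\R\to\R$ computes
\[
N_\sigma(\bx|\btheta)=\sA_{L+1}\circ\sigma\circ\sA_L\circ\cdots\circ\sigma\circ\sA_1(\bx),
\]
where the maps $\sA_l:\R^{n_{l-1}}\to\R^{n_l}$ are affine, $\sigma$ acts on each coordinate, and $\btheta$ collects all weights and biases. Its \emph{depth} is $L$ and its \emph{width} is $\max_{1\le l\le L}n_l$. Its \emph{sparsity} is the number of nonzero entries of $\btheta$, and its \emph{magnitude} is their largest absolute value. The set $\Theta_{d,1}(L,N,S,B)$ consists of the parameters with $d$ inputs and one output whose depth, width, sparsity and magnitude are at most $L$, $N$, $S$ and $B$. We call the bias of the last affine map the \emph{output bias}.

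\section{Classes of Activation Functions}
\label{sec:act}

For both classes, we use $\sigma$ only near one point $t$, and mainly through the second difference
\[
\Delta(u):=\sigma(t+u)+\sigma(t-u)-2\sigma(t),
\]
which costs two hidden nodes. Differences are used in the same way in \cite{yarotsky,ohn}.

\subsection{Piecewise Linear Activation Functions}

\begin{Definition}
We call $\sigma$ \emph{piecewise linear} if it is continuous, is not affine, and is affine on each of finitely many intervals that cover $\R$.
\end{Definition}

ReLU and leaky ReLU are examples. Let $t$ be a point where the slope jumps, and let $\kappa\ne0$ be the jump. Then for some $\rho>0$,
\begin{equation}
\label{eq:abs}
\Delta(u)=\kappa|u|\qquad(|u|\le\rho).
\end{equation}

\subsection{Locally Quadratic Activation Functions}

\begin{Definition}
We call $\sigma$ \emph{locally quadratic} if it has three bounded continuous derivatives on an open interval that contains a point $t$ with $\sigma'(t)\neq0$ and $\sigma''(t)\neq0$.
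\end{Definition}

The sigmoid, softplus, swish and ELU are examples. By Taylor's theorem, for some $\rho>0$,
\begin{equation}
\label{eq:sq}
\Delta(u)=\sigma''(t)u^2+O(|u|^3),\qquad
\sigma(t+u)-\sigma(t-u)=2\sigma'(t)u+O(|u|^3)\qquad(|u|\le\rho).
\end{equation}

\section{Approximation of Smooth Functions by Sums of Cosine Networks}
\label{sec:approx}

\subsection{H\"older Smooth Functions}

Write $\alpha=r+s$ with $r\in\bN_0$ and $s\in(0,1]$. For an $r$ times continuously differentiable function $f$ on a box $\cX$, or on $\cX=\R^d$, put
\[
\|f\|_{\cH^\alpha(\cX)}:=\sum_{|\mm|\le r}\sup_{\cX}|\partial^{\mm}f|
+\sum_{|\mm|=r}\sup_{\bx\ne\by}\frac{|\partial^{\mm}f(\bx)-\partial^{\mm}f(\by)|}{|\bx-\by|^s},
\]
where $\mm$ ranges over $\bN_0^d$. Let $\cH^{\alpha,R}(\cX)$ be the set of real functions of norm at most $R$. For integer $\alpha$, the definition in \cite{ohn} may be read as asking for bounded continuous derivatives up to order $\alpha$. By the mean value theorem, that ball lies in our ball of radius $dR$, so this reading is covered too.

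\subsection{Approximation of H\"older Smooth Functions}

\begin{Theorem}[Theorem 4.1 of \cite{ohn}]
\label{thm:main}
Fix $d\in\bN$, $\alpha>0$, $R>0$ and a piecewise linear or locally quadratic $\sigma$. There are constants $L_0,N_0,S_0,B_0>0$, determined by these data, with the following property. For every $f\in\cH^{\alpha,R}([0,1]^d)$ and every $\epsilon\in(0,1/2]$, some
\[
\btheta\in\Theta_{d,1}\Big(L_0\log(1/\epsilon),\,N_0\epsilon^{-d/\alpha},\,S_0\epsilon^{-d/\alpha}\log(1/\epsilon),\,B_0\epsilon^{-4(d/\alpha+1)}\Big)
\]
satisfies $|f(\bx)-N_\sigma(\bx|\btheta)|\le\epsilon$ for all $\bx\in[0,1]^d$.
\end{Theorem}

The statement in \cite{ohn} is written for all $\epsilon>0$. An upper limit on $\epsilon$ is implicit there, since the permitted sparsity tends to zero as $\epsilon\uparrow1$. Any fixed number in $(0,1)$ can replace $1/2$, with the same proof.

The argument has two stages. The first is classical: up to an error $O(n^{-\alpha})$, the function $f$ is a sum of $(2n+1)^d$ terms $c\cos v$, where $c$ is bounded and $v$ is affine in $\bx$. The second computes $\cos v$.
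\begin{itemize}
\item A piecewise linear $\sigma$ supplies absolute values. The quantity $\re(z\e^{\ii v})$ is unchanged if we reflect $v$ and conjugate $z$, or if we shift $v$ and rotate $z$ back by the same angle. Starting from $z=1$, each layer uses these two moves to halve the range of $v$. Once $v$ is near zero, $\re z$ is the answer. Conjugating exactly when $v<0$ is discontinuous, so the network does it wrongly for very small $|v|$. This is harmless, because the imaginary part of $z$ is multiplied by $\sin v$.
\item A locally quadratic $\sigma$ supplies approximate squares. Starting from $z=1+\ii v/2^m$, each layer squares $z$. After $m$ layers, $z$ is close to $\e^{\ii v}$.
\end{itemize}
All the cosine networks have the same depth, so they can be placed side by side and summed in the output layer.

Compared with the proof in \cite{ohn}, the saving is that neither class has to imitate the other. A piecewise linear network never multiplies two variables, so the ReLU theory of \cite{yarotsky,schmidt} is not needed. A locally quadratic network never approximates a nonsmooth function, so the square root and the absolute value disappear. That is the delicate part of \cite{ohn}: in the arXiv version, Lemma A.3(d) obtains $\sqrt{x}$ from the series $\sum_k(x-1)^k/k!$, whose sum is $\e^{x-1}$, so the step requires a further argument. On the other hand, the construction of \cite{schmidt} gives explicit constants and magnitude one for ReLU. These are not asserted in Theorem \ref{thm:main}, and we do not recover them.

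\section{Conclusions}
\label{sec:con}

We derived the approximation theorem of Ohn and Kim, with all four of its bounds, from trigonometric approximation and two short recursions for the cosine. The smoothness of the target function is used only in the first stage, and the activation function only in the second. The applications to regression and classification in \cite{ohn} use the theorem only through its statement, so the present proof serves for them as well.

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Approximation by Sums of Cosines}

The first lemma is Jackson's theorem combined with the reflection method of Hestenes \cite{hestenes}. We include the standard proof.

\begin{Lemma}
\label{lem:trig}
There is $C_1\ge1$, depending only on $d$, $\alpha$ and $R$, such that for all $f\in\cH^{\alpha,R}([0,1]^d)$ and $n\in\bN$ there are $c_{\bk}\in[0,C_1]$ and $\phi_{\bk}\in[-\pi,\pi]$ with
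\[
\sup_{\bx\in[0,1]^d}\Big|f(\bx)-\sum_{\bk\in\{-n,\dots,n\}^d}c_{\bk}\cos(\bk^\top\bx+\phi_{\bk})\Big|\le C_1n^{-\alpha}.
\]
\end{Lemma}

\begin{proof}
We first make $f$ periodic. Let $\lambda_1,\dots,\lambda_{r+1}$ solve the Vandermonde system $\sum_j\lambda_j(-1/j)^l=1$, $l=0,\dots,r$, and set
\[
f(x_1,x_2,\dots,x_d):=\sum_{j=1}^{r+1}\lambda_jf(-x_1/j,x_2,\dots,x_d)\qquad(-1\le x_1<0).
\]
The derivatives of order at most $r$ from the two sides agree on the face $x_1=0$. Hence this doubles the box and increases the H\"older norm by at most a constant factor. Reflecting in the same way across each of the $2d$ faces in turn extends $f$ to $[-1,3]^d\subset(-\pi,\pi)^d$. Multiply by a fixed smooth function that equals one on $[0,1]^d$ and has compact support in $(-1,3)^d$, and extend with period $2\pi$ in each variable. The result $F$ equals $f$ on $[0,1]^d$ and satisfies $\|F\|_{\cH^\alpha(\R^d)}=O(1)$.

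Now fix a Schwartz function $\psi$ whose Fourier transform $\widehat\psi(\bu)=\int\psi(\by)\e^{-\ii\bu^\top\by}\,\dd\by$ takes values in $[0,1]$, equals one near the origin and vanishes outside $[-1,1]^d$. Then $\int P\psi=P(\mathbf 0)$ for every polynomial $P$. Put
\[
T(\bx):=\int_{\R^d}F(\bx-\by/n)\psi(\by)\,\dd\by .
\]
By Taylor's theorem, $F(\bx-\by/n)$ is a polynomial in $\by$ with constant term $F(\bx)$, plus a remainder $O(|\by|^\alpha n^{-\alpha})$. Hence $T-F=O(n^{-\alpha})$ uniformly. The $\bk$-th Fourier coefficient of the continuous periodic function $T$ is $\widehat\psi(\bk/n)$ times that of $F$. It therefore vanishes unless $\bk\in\{-n,\dots,n\}^d$, and its modulus is at most $\sup|F|$. Write it as $c_{\bk}\e^{\ii\phi_{\bk}}$ and take the real part of $T$.
\end{proof}

\subsection{Approximation of the Cosine}

\begin{Lemma}
\label{lem:cos}
Let $Q=2^q$ with $q\in\bN$, and let $v=\bk^\top\bx+\phi$ with $|\bk|+|\phi|\le Q$. There is a network of width at most $8$, magnitude $O(Q^4)$ and output bias $O(Q^3)$ whose output is within $4/Q$ of $\cos v$ for all $\bx\in[0,1]^d$. Its depth is $2q$ if $\sigma$ is piecewise linear and $3q+1$ if $\sigma$ is locally quadratic.
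\end{Lemma}

In both proofs we fix $\bx\in[0,1]^d$, so that $|v|\le Q$, and we write $z_j=a_j+\ii b_j$ with $a_j,b_j$ real.

\begin{proof}[Proof for piecewise linear activation functions]
Let $\tau_j:=2^{-j}Q$. Starting from $v_0=v$ and $z_0=1$, define
\begin{equation}
\label{eq:fold}
\tilde b_j:=\frac{|Q^2v_j+b_j|-|Q^2v_j-b_j|}{2},\qquad
v_{j+1}:=|v_j|-\tau_{j+1},\qquad
z_{j+1}:=\e^{\ii\tau_{j+1}}(a_j+\ii\tilde b_j).
\end{equation}
The triangle inequality gives $|\tilde b_j|\le|b_j|$. By induction, $|z_j|\le1$ and $|v_j|\le\tau_j$. The numbers $y_j:=\re(z_j\e^{\ii v_j})$ satisfy $y_0=\cos v$ and
\[
y_j=a_j\cos v_j-b_j\sin v_j,\qquad y_{j+1}=a_j\cos v_j-\tilde b_j\sin|v_j|.
\]
If $|v_j|\ge Q^{-2}$, then $\tilde b_j=\sign(v_j)b_j$, and so $y_{j+1}=y_j$. Otherwise $|y_{j+1}-y_j|\le2|v_j|\le2Q^{-2}$. Also $|a_j-y_j|\le|1-\e^{\ii v_j}|\le\tau_j$. Since $\tau_{2q}=1/Q$ and $2q\le Q$,
\[
|a_{2q}-\cos v|\le\frac1Q+2q\cdot\frac{2}{Q^2}\le\frac3Q.
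\]

It remains to write \eqref{eq:fold} as a layer. The new state $(v_{j+1},a_{j+1},b_{j+1})$ is an affine function of the four absolute values $|v_j|$, $|Q^2v_j\pm b_j|$ and $|a_j+1|=a_j+1$. Each is at most $2Q^3$, so by \eqref{eq:abs} it is computed exactly as $|u|=\Delta(hu)/(\kappa h)$ with $h:=\rho/(2Q^3)$. One step thus consists of an affine map with coefficients $O(1)$, eight nodes, and an affine map with coefficients $O(Q^3)$. The initial state is affine in $\bx$ with coefficients at most $Q$. Composing $2q$ steps and merging adjacent affine maps gives a network with output $a_{2q}$ and magnitude $O(Q^3)$.
\end{proof}

\begin{proof}[Proof for locally quadratic activation functions]
Let $\eta:=Q^{-4}$ and $h:=c\eta$, and put
\[
g_1(u):=\frac{\sigma(t+hu)-\sigma(t-hu)}{2\sigma'(t)h},\qquad g_2(u):=\frac{\Delta(hu)}{\sigma''(t)h^2}.
\]
By \eqref{eq:sq}, we can choose $c\in(0,1]$, depending only on $\sigma$, so that $|g_1(u)-u|\le\eta$ and $|g_2(u)-u^2|\le\eta/5$ for $|u|\le3$. Then
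\[
G(a+\ii b):=g_2(a)-g_2(b)+\ii\{g_2(a+b)-g_2(a)-g_2(b)\}
\]
satisfies $|G(z)-z^2|\le\eta$ for $|z|\le2$. Define $z_0:=1+\ii v/Q^3$ and $z_{j+1}:=G(z_j)$. We claim that the errors $\delta_j:=|z_j-\exp(\ii2^jv/Q^3)|$ satisfy
\begin{equation}
\label{eq:ind}
1+\eta+\delta_j\le\exp(2^{j+1}\eta)\qquad(0\le j\le3q).
\end{equation}
This holds for $j=0$, because $\delta_0\le(v/Q^3)^2/2\le\eta$. If it holds for some $j<3q$, then $|z_j|\le1+\delta_j\le\e^{1/Q}<2$. Hence $\delta_{j+1}\le\delta_j(2+\delta_j)+\eta$, and
\[
1+\eta+\delta_{j+1}\le(1+\delta_j)^2+2\eta\le(1+\eta+\delta_j)^2,
\]
which proves \eqref{eq:ind}. Taking $j=3q$, we get $|a_{3q}|\le\e^{2/Q}<3$ and
\[
|g_1(a_{3q})-\cos v|\le\eta+\delta_{3q}\le\e^{2/Q}-1\le\frac4Q.
\]

The number $g_1(a_{3q})$ is the output of a network with $3q$ layers of six nodes followed by one layer of two nodes. Every node has an argument $t\pm hu$ with $u\in\{a_j,b_j,a_j+b_j\}$, and $u$ is an affine function of the preceding layer (of $\bx$, if $j=0$) with coefficients $O(h^{-2})$. So the hidden weights and biases are $O(h^{-1})=O(Q^4)$. By the formula for $g_1$, the output weights are also $O(h^{-1})$, and the output bias is zero.
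\end{proof}

\subsection{Summation of the Cosine Networks}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:trig} with $n:=\lceil(2C_1/\epsilon)^{1/\alpha}\rceil$. The resulting sum is within $\epsilon/2$ of $f$ and has $J:=(2n+1)^d=O(\epsilon^{-d/\alpha})$ terms. Let $Q=2^q$ be the least power of two with $Q\ge8C_1J/\epsilon$. Then
\[
Q=O(\epsilon^{-(d/\alpha+1)}),\qquad q=O(\log(1/\epsilon)),\qquad |\bk|+|\phi_{\bk}|\le dn+\pi\le8J\le Q.
\]
Lemma \ref{lem:cos} provides a network for each $\cos(\bk^\top\bx+\phi_{\bk})$, and all have the same depth. Place them side by side and let the output layer form their linear combination with the coefficients $c_{\bk}$. The total error is at most $\epsilon/2+4C_1J/Q\le\epsilon$.

The depth is at most $3q+1$ and the width is at most $8J$. Each hidden node has at most $\max\{d,8\}$ nonzero incoming weights, so the sparsity is $O(Jq)$. The output bias is $O(JQ^3)=O(Q^4)$, and every other parameter is $O(Q^4)$ as well. Since $Q^4=O(\epsilon^{-4(d/\alpha+1)})$, all four bounds follow.
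\end{proof}

\begin{thebibliography}{99}

\bibitem{bental}
Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26:193--205.

\bibitem{elbrachter}
Elbr\"achter, D., Perekrestenko, D., Grohs, P., and B\"olcskei, H. (2021). Deep neural network approximation theory. \emph{IEEE Transactions on Information Theory}, 67:2581--2623. arXiv:1901.02220.

\bibitem{guhring}
G\"uhring, I. and Raslan, M. (2021). Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks}, 134:107--130. arXiv:2006.16822.

\bibitem{hestenes}
Hestenes, M. R. (1941). Extension of the range of a differentiable function. \emph{Duke Mathematical Journal}, 8:183--192.

\bibitem{huybrechs}
Huybrechs, D. (2025). On the algorithmic construction of deep ReLU networks. arXiv:2506.19104.

\bibitem{kratsios}
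Kratsios, A., Brugiapaglia, S., Kim, B. J., Cousins, G., and S\'aez de Oc\'ariz Borde, H. (2026). Algorithmic foundations of deep learning: Complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.

\bibitem{mhaskar}
Mhaskar, H. N. and Micchelli, C. A. (1995). Degree of approximation by neural and translation networks with a single hidden layer. \emph{Advances in Applied Mathematics}, 16:151--183.

\bibitem{moler}
Moler, C. and Van Loan, C. (2003). Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later. \emph{SIAM Review}, 45:3--49.

\bibitem{nagler}
Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem{ohn}
Ohn, I. and Kim, Y. (2019). Smooth function approximation by deep neural networks with general activation functions. \emph{Entropy}, 21(7):627. Numbering as in arXiv:1906.06903.

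\bibitem{opschoor}
Opschoor, J. A. A., Schwab, C., and Xenophontos, C. (2024). Neural networks for singular perturbations. arXiv:2401.06656.

\bibitem{schmidt}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48:1875--1897.

\bibitem{tang}
Tang, S., Li, B., and Yu, H. (2019). ChebNet: Efficient and stable constructions of deep neural networks with rectified power units using Chebyshev approximations. arXiv:1911.05467.

\bibitem{volder}
Volder, J. E. (1959). The CORDIC trigonometric computing technique. \emph{IRE Transactions on Electronic Computers}, EC-8:330--334.

\bibitem{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

\bibitem{phase}
Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. \emph{Advances in Neural Information Processing Systems}, 33. arXiv:1906.09477.

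\bibitem{zhang}
Zhang, S., Lu, J., and Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. \emph{Journal of Machine Learning Research}, 25. arXiv:2307.06555.

\end{thebibliography}
\end{document}
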